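# Wide anti-correlated ReLU networks reach the minimax rate on uniform data in a bounded number of gradient steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Sreejith observed that anti-correlating the weights entering each node makes a deep ReLU network chaotic and speeds up its training. We prove that the gain can be from polynomially many gradient steps to a bounded number. Consider $n$ noisy examples of a teacher of smoothness $s$, drawn uniformly from a closed $d$-dimensional manifold of unit-norm inputs. Take a ReLU network of depth $O(\log n)$ and polynomial width, with anti-correlated Gaussian weights and one rescaled layer. With a suitable depth and learning rate, plain gradient descent reaches the minimax rate $n^{-2s/(2s+d)}$ in a number of steps independent of $n$. For smooth positive input densities, $O(\log n)$ steps give this rate up to a factor $\log^2 n$. Every strength of anti-correlation works for $d\le3$, and a paired variant with strong enough anti-correlation works in any fixed dimension. We also prove lower bounds in the infinite-width kernel limit on the sphere. Without anti-correlation, depth times the number of stable steps must be polynomial in $n$, for all variances and layer-wise learning rates. For $d\ge4$, our unpaired scheme needs polynomially many steps at every depth.

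## 1 Introduction

Networks with the ReLU activation $\phi(x)=\max(0,x)$ can represent rapidly varying functions, but gradient descent finds such functions slowly. This is known as spectral bias [3, 4]. In wide networks it is described by the tangent kernel [5]. With He initialization [2] and inputs on the sphere $S^d$, the eigenvalue at frequency $j$ decays like $j^{-(d+1)}$ at every fixed depth [6]. Such networks can attain the minimax regression rate, but the guarantee requires a training time of order $n^{(d+1)/(2s+d)}$ [7].

The remedies are of three kinds. One can change the architecture, with Fourier features, periodic activations or normalization layers [8, 9, 10]. One can precondition the optimizer [11]. Or one can change how the weights are set up, as in the triangle-wave construction of Ref. [12]. We ask how much can be gained by changing only the covariance of a centered Gaussian initialization.

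Ref. [1], building on Refs. [13, 14], showed that ReLU networks acquire a chaotic phase when the weights entering a node are anti-correlated. In its teacher-student experiments, anti-correlated networks generally trained faster than uncorrelated ones, and positively correlated networks trained slower. The deeper anti-correlated networks also overfitted. This leaves two questions. How large can the speed-up be, and must it cost accuracy on unseen data?

Earlier theory of chaotic networks suggests that it must. Depth improves the conditioning of the training problem [15, 16], but very deep chaotic networks fail to generalize in regression [15]. The work closest to ours is Ref. [17]. It finds a singular kernel in the infinite-depth limit, and proves consistency for classification with specially designed activations. It gives neither regression rates nor training times.

We show that, at a suitable logarithmic depth, anti-correlation gives the optimal statistical rate after a **bounded number of gradient steps** on uniformly distributed data (Theorem 1). The theorem holds at finite polynomial width. All parameters are trained with one learning rate, and one layer is rescaled at initialization. The dimension of the data must lie below an explicit number $\beta$. For the covariance of Ref. [1], $3<\beta<4$ at every strength of anti-correlation. Pairing the nodes lets $\beta$ be arbitrarily large, and then a single step suffices for smoothness $s<2$. Theorem 2 shows, in the kernel limit on the sphere, that the anti-correlation, the depth and the restriction on dimension are all needed. To our knowledge, earlier minimax guarantees for randomly initialized ReLU networks trained by gradient descent all use polynomially many steps.

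The proofs borrow several ideas. The escape-time argument in Appendix A is a depth-uniform version of one in Ref. [17]. Reducing bias by smoothing residuals is Tukey's twicing [18, 19]. The comparison of sample and population iterations follows Ref. [20], and the count of sign changes follows Ref. [21].

Section 2 analyzes the tangent kernel, and Section 3 introduces the paired scheme. Section 4 describes the tasks, Section 5 states the main theorems, and Section 6 discusses their limits. The proofs are in the appendices.

## 2 Mean-field analysis of gradient propagation with correlated weights

Take $L\ge 3$ hidden layers of width $N$, an input $x\in\mathbb R^D$ with $|x|=1$, and a scalar output $F=h^{L+1}$, where
$$h^1=W^1x+b^1,\qquad h^l=W^l\phi(h^{l-1})+b^l\quad(2\le l\le L+1).$$
Fix a correlation strength $k>-1$ and put $\kappa=k/(1+k)$. For $l\ge2$, let $V^l$ be independent matrices with $N'$ columns and independent rows of law
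$$\mathcal N\Big(0,\ \frac1{N'}\Big(I-\kappa\,\frac{\mathbf 1\mathbf 1^T}{N'}\Big)\Big).$$
This is the covariance of Ref. [1], and $k>0$ means anti-correlation. Let $V^1$ and $v$ have independent $\mathcal N(0,1/2)$ entries. The *plain scheme* is
$$N'=N,\qquad W^1=V^1,\quad b^1=v,\qquad W^l=\sqrt2\,V^l,\quad b^l=0\quad(l\ge2).$$
Beyond the first layer, it is He initialization when $k=0$ and the anti-correlated initialization of Ref. [1] when $k>0$.

Set $\mu=1/\pi$ and
$$f(\cos\theta)=\cos\theta+\mu(\sin\theta-\theta\cos\theta),\qquad p(\cos\theta)=f'(\cos\theta)=1-\mu\theta,\qquad \chi=\frac1{1-\kappa\mu}.$$
Section 3 uses another value of $\mu$. The symbols $f_0,p_0$ always refer to $\mu=1/\pi$.

For the lower bounds we also allow arbitrary weight and bias variances in each layer. Let $\gamma_l\in(0,1]$ be the fraction of the variance of $h^l$ that comes from the weights. At infinite width, inputs with $t=x\cdot x'$ have pre-activation correlations [1]
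$$1-c_1=\gamma_1(1-t),\qquad 1-c_{l+1}=\gamma_{l+1}\,\chi\,\big(1-f(c_l)\big).\tag{1}$$
Our scheme has
$$\gamma_1=\tfrac12,\qquad \gamma_l=1\quad(l\ge2).\tag{2}$$

The normalized overlap of the signals entering layer $l$ is $\Sigma_l$, where $\Sigma_1=t$ and $\Sigma_l=f_0(c_{l-1})$. The normalized overlap of the gradients $\partial F/\partial h^l$, computed in Appendix C, is
$$\Gamma_l=p_0(c_l)\prod_{j=l+1}^Lp(c_j),\qquad \Gamma_{L+1}=1.$$
The tangent kernel therefore has the form
$$\Theta(t)=\sum_{l=1}^{L+1}(a_l\Sigma_l+a_l')\,\Gamma_l.\tag{3}$$
The coefficients $a_l,a_l'\ge0$, not all zero, absorb the variances and the learning rates of the layers.

**Uncorrelated and positively correlated weights.** Our first bound limits how narrow the kernel can be. Put
$$\Lambda=\sum_{l=0}^{L-1}\chi^{l/2}.$$

**Proposition 1.** *For every $k>-1$, the kernel (3) is a power series in $t$ with nonnegative coefficients, and $\Theta(\cos\theta)\ge(1-3\Lambda\theta)\,\Theta(1)$ for $0\le\theta\le\pi$.*

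The kernel thus cannot resolve angles much below $1/\Lambda$. For $k<0$, $\Lambda$ is bounded in the depth. For $k=0$, it equals $L$.

**Anti-correlated weights.** For $k>0$, $\Lambda$ is of order $1/\tau$, where
$$\tau=\chi^{-L/2}.$$
Define $\theta_*\in(0,\pi/2)$ and the *critical dimension* $\beta$ by
$$\frac{\sin\theta_*-\theta_*\cos\theta_*}{1-\cos\theta_*}=\kappa,\qquad \beta=\frac{2\log(1-\mu\theta_*)}{\log(1-\mu\kappa)}.\tag{4}$$
Under (2), let $K=\Sigma_2\Gamma_2$ be the kernel contributed by $W^2$. We also write it as $K(r)$, with $r=|x-x'|\in[0,2]$.

**Proposition 2.** *Let $k>0$ and assume (2). There is a constant $C$, independent of $L$, such that*
$$C^{-1}\chi^{-\beta(L-l)/2}\le\Gamma_l\le C\chi^{-\beta(L-l)/2}\,r^{-\beta}\qquad(1\le l\le L+1,\ r>0),\tag{5}$$
$$C^{-1}\,1_{\{r\le\tau\}}\le K(r)\le C(1+r/\tau)^{-\beta}.\tag{6}$$
*For the plain scheme, $3<\beta<4$.*

So $K$ is a bump of exponentially small width with a power-law tail. In dimension $d<\beta$, its mass concentrates at scale $\tau$. A gradient step then acts almost equally on all frequencies well below $1/\tau$.

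## 3 Paired anti-correlated initialization

To go beyond dimension three, the tail must be lighter. We obtain this by arranging the nodes in opposite pairs. Such pairs occur in trained convolutional networks [22] and in the looks-linear initialization [23]. Unlike the latter, we give both members of a pair the same outgoing weights.

The *paired scheme* has $N'=N/2$, zero biases for $l\ge2$, and
$$W^1=\begin{pmatrix}V^1\\-V^1\end{pmatrix},\quad b^1=\begin{pmatrix}v\\-v\end{pmatrix},\quad W^l=\begin{pmatrix}V^l&V^l\\-V^l&-V^l\end{pmatrix},\quad W^{L+1}=\begin{pmatrix}V^{L+1}&V^{L+1}\end{pmatrix}.$$
This is still a centered Gaussian initialization of an ordinary ReLU network. No weights are tied during training.

Since $\phi(z)+\phi(-z)=|z|$, the formulas of Section 2 now hold with $\mu=2/\pi$. We prove Propositions 1 and 2 for both values of $\mu$. As $k\to\infty$ we have $\theta_*\to\pi/2$, so (4) gives $\beta\to\infty$ for the paired scheme. At the value $k=100$ used in Ref. [1], $\beta\approx3.60$ for the plain scheme and $\beta\approx9.1$ for the paired one.

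## 4 Training tasks

Let $M$ be a smooth compact $d$-dimensional submanifold, without boundary, of the unit sphere in $\mathbb R^D$. The input law $\nu$ has a smooth positive density $\rho$ with respect to volume, and $\|\cdot\|$ is the norm of $L^2(\nu)$. We observe $n$ independent copies $(x_a,y_a)$ of
$$x\sim\nu,\qquad y=F^*(x)+\xi,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E\,\xi^2\le B^2.$$

Let $\Pi_J$ project onto the Laplace–Beltrami eigenvalues that are at least $J^2$. The teacher $F^*$ has *smoothness* $s>0$ if
$$\|\Pi_JF^*\|\le B(1+J)^{-s}\qquad\text{for all }J\ge0.\tag{7}$$
This Besov ball contains Sobolev and Hölder balls of order $s$, and the minimax squared error has order $n^{-2s/(2s+d)}$ [24]. Teachers of the kinds used in Ref. [1] satisfy (7) for some $B$. A fixed tanh network does so for every $s$. A fixed ReLU network does so for $s=3/2$, since its gradient is bounded and of bounded variation.

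The student uses either scheme, with $k>0$ and $\beta>d$. Its depth and learning rate are
$$L=\Big\lceil\frac{2\log n}{(2s+d)\log\chi}\Big\rceil,\qquad \eta=\frac{2}{NZ\max\rho},\qquad Z=\int_{u\in\mathbb R^d,\,|u|\le2}K(|u|)\,du.\tag{8}$$
At initialization **we multiply $W^2$ by $n^{-2}$**. This makes the initial output small and makes $K$ the dominant term of the tangent kernel. We then run gradient descent with step size $\eta$ on all weights and biases, for the loss $\frac1{2n}\sum_a(F(x_a)-y_a)^2$. Any convention $\phi'(0)\in[0,1]$ is allowed. Let $F_T$ be the network after $T$ steps.

## 5 Comparison of training times for different initialization schemes

**Anti-correlated weights below the critical dimension.**

**Theorem 1.** *Fix $M,\rho,s,B$ and a plain or paired scheme with $k>0$ and $\beta>d$. Train the student as in Section 4. There are constants $C_0,C_1,C$ such that the following holds for all large $n$, all widths $N\ge n^{C_0}$ and every teacher satisfying (7). In each part, $\mathcal E$ is an event of probability at least $1-C/n$ over the data and the initialization.*

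*(a) If $\rho$ is constant and $T$ is a fixed integer with $T>s/\min(2,\beta-d)$, then*
$$\mathbb E\big[1_{\mathcal E}\|F_T-F^*\|^2\big]\le C\,n^{-2s/(2s+d)}.$$
*Here the constants may depend on $T$.*

*(b) For general smooth positive $\rho$ and $T=\lceil C_1\log n\rceil$, the same bound holds with an extra factor $\log^2n$.*

The plain scheme qualifies for every $k>0$ when $d\le3$. In any dimension, the paired scheme with large $k$ needs only $\lfloor s/2\rfloor+1$ steps in part (a).

**Lower bounds.** Now let $M=S^d\subset\mathbb R^{d+1}$ with the uniform measure, and consider training in the kernel limit. Let $\widehat\Theta=(\Theta(x_a\cdot x_b)/n)_{a,b}$, with top eigenvalue $\hat\lambda$. A *stable $T$-step method* outputs
$$F_T(x)=F_0(x)+\frac1n\sum_{a,b}\Theta(x\cdot x_a)\,q(\widehat\Theta)_{ab}\,\big(y_b-F_0(x_b)\big),$$
where $R(\lambda)=1-\lambda q(\lambda)$ is a polynomial of degree at most $T$ with $|R|\le1$ on $[0,\hat\lambda]$. The polynomial $q$ may depend on the kernel and the inputs only. Gradient descent with any step sizes in $[0,2/\hat\lambda]$ is such a method, and so is Chebyshev acceleration.

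**Theorem 2.** *Let $\Theta$ be any kernel (3), plain or paired, and fix any training inputs on $S^d$. Let $F^*$ be a continuous function $G$ composed with a uniformly random orthogonal map. Assume that $F_0$ and the noise are centered and independent of that map. Put $e=1$ for stable gradient descent and $e=2$ for a general stable method. Then*
$$\mathbb E\|F_T-F^*\|^2\ge\tfrac14\|\Pi_JG\|^2$$
*in each of the following cases.*

*(a) $k>-1$ is arbitrary and $J=C\Lambda\,T^{e/(d+1)}$, where $C$ depends only on $d$.*

*(b) $k>0$, (2) holds, $d>\beta$, and $J=C\,T^{e/(d-\beta)}$, where $C$ depends only on $d$ and $k$.*

Choose $G$ with $\|\Pi_JG\|\asymp(1+J)^{-s}$. The minimax rate then requires $J\gtrsim n^{1/(2s+d)}$, which gives Table 1.

| Weights | Depth | Gradient steps |
|---|---|---|
| Positively correlated, $k<0$ | any | $\gtrsim n^{(d+1)/(2s+d)}$ |
| Uncorrelated, $k=0$ | $L$ | $\gtrsim n^{(d+1)/(2s+d)}/L^{d+1}$ |
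| Anti-correlated with (2), $d>\beta$ | any | $\gtrsim n^{(d-\beta)/(2s+d)}$ |
| Anti-correlated as in Section 4, $d<\beta$ | $O(\log n)$ | $O(1)$ |

*Table 1: Steps needed to reach the minimax rate on the uniform sphere. The lower bounds concern the kernel limit. For general stable methods, replace them by their square roots.*

For $k\le0$, every stable method needs $LT\gtrsim n^{1/(2s+d)}$. This holds with any rescaling of layers and with or without pairing, so the gain in Theorem 1 requires the anti-correlation. For $k>0$ and bounded $T$, part (a) forces $\chi^{L/2}\gtrsim n^{1/(2s+d)}$. The depth in (8) is therefore optimal in this limit, up to an additive constant.

The separation already appears for a single ReLU teacher, which has $\|\Pi_JG\|^2\asymp J^{-3}$ [25]. One step from the paired scheme with large $k$ gives error $O(n^{-3/(d+3)})$. An uncorrelated network of polylogarithmic depth needs $n^{(d+1)/(d+3)-o(1)}$ gradient steps in the kernel limit to match that error.

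## 6 Discussion and Conclusion

In a chaotic network, the gradients at two inputs become nearly orthogonal once the inputs are much more than $\tau$ apart. Below the critical dimension, this turns a gradient step into a local average of the residuals, with a bandwidth set by the depth.

The error bound in Appendix B is $\tau^{2s}+T^2/(n\tau^d)$. Apart from constants, it depends on depth and correlation strength only through $L\log\chi$. This agrees with the observation in Ref. [1] that reducing $k$ cures the overfitting of deeper networks.

The results have limits. Theorem 1 works in the regime of small weight changes, and its width exponent is large. It therefore saves iterations but makes no claim about total arithmetic. The depth uses $s$ and $d$, and the learning rate uses $\max\rho$. Theorem 2 does not cover feature learning or label-dependent optimizers such as Adam. We have not treated $d=\beta$, manifolds with boundary, or the asymmetric initialization of Ref. [1].

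## A Derivation of the kernel bounds

Throughout, $\mu\in\{1/\pi,2/\pi\}$, and constants $C$ may change from line to line.

### A.1 Proof of Proposition 1

The functions $p(c)=1-\mu\pi/2+\mu\arcsin c$ and $f(c)=\mu+\int_0^cp$ have nonnegative Taylor coefficients. So do the maps in (1), because $\chi(1-\mu)\le1$. Compositions, products and nonnegative sums preserve this property.

Let $t=\cos\theta$ and $c_l=\cos\theta_l$. Since $f(c)\ge c$, we have $1-c_l\le\chi^{l-1}\theta^2/2$. Using $1-\cos\theta_l\ge2\theta_l^2/\pi^2$, we obtain $\theta_l\le\frac\pi2\chi^{(l-1)/2}\theta$. Hence $1-p(c_l)$ and $1-p_0(c_l)$ are at most $\chi^{(l-1)/2}\theta$. Also $1-\Sigma_1\le\theta$ and $1-\Sigma_{l+1}\le1-c_l\le\theta_l\le2\Lambda\theta$.

For numbers $u_i\in[-1,1]$, we have $1-\prod u_i\le\sum(1-u_i)$. So each of $\Gamma_l$ and $\Sigma_l\Gamma_l$ is at least $1-3\Lambda\theta$. Each equals $1$ at $\theta=0$, and summing proves the claim. ∎

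### A.2 Proof of Proposition 2

**The value of $\beta$.** The left side of the first equation in (4), at angle $\theta$, is
$$m(\theta)=\frac{\int_0^\theta u\sin u\,du}{\int_0^\theta\sin u\,du}.$$
It increases from $0$ to $1$ on $(0,\pi/2]$, so $\theta_*$ exists and is unique.

The ratio $m(\theta)/\theta$ is the mean of the density proportional to $\sin(\theta u)$ on $[0,1]$. For $\theta<\theta'\le\pi/2$, the ratio $\sin(\theta'u)/\sin(\theta u)$ decreases in $u$, because $u\cot u$ decreases. Thus $m(\theta)/\theta$ decreases from $2/3$ to $2/\pi$, and
$$\tfrac32\kappa\le\theta_*\le\tfrac\pi2\kappa.$$
For $\mu=1/\pi$ this gives
$$(1-\mu\kappa)^2<1-\kappa/2\le1-\mu\theta_*\le1-\tfrac32\mu\kappa<(1-\mu\kappa)^{3/2},$$
where the first inequality uses $2/\pi-1/\pi^2>1/2$. Hence $3<\beta<4$.

**The correlation map.** Under (2), $c_1=1-r^2/4\in[0,1]$. Write $c_{l+1}=g(c_l)$, and continue this sequence beyond $L$. On $[0,1]$, $g$ is increasing and strictly convex, with $g'=\chi p$ and $g(0)>0$. Since
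$$1-g(\cos\theta)=\chi(1-\cos\theta)(1-\mu\, m(\theta)),$$
its fixed points are $c_*=\cos\theta_*$ and $1$. Convexity gives $g'(c_*)<1$. Put $p_*=p(c_*)=\chi^{-\beta/2}$. We will use
$$1\ge p_0(c)\ge p(c)\ge1-\sqrt{1-c}\qquad(0\le c\le1).\tag{9}$$

**Upper bound in (5).** Fix $\bar c\in(c_*,1)$, and let $l_0$ be the first index with $c_{l_0}\le\bar c$. For $j<l_0$, convexity gives
$$\frac{1-c_{j+1}}{1-c_j}\ge\frac{1-g(\bar c)}{1-\bar c}>1.$$
So $l_0$ is finite and $\sum_{j<l_0}\sqrt{1-c_j}\le C$. Together with (9) and $p(c_j)\ge p_*$, this yields $\prod_{j<l_0}p(c_j)\ge1/C$. Convexity also gives $1-c_{j+1}\ge\chi p(c_j)(1-c_j)$. Therefore
$$1\ge1-c_{l_0}\ge\chi^{l_0}r^2/C.$$

From $l_0$ onward, $(c_j-c_*)_+$ contracts by the factor $\vartheta=(g(\bar c)-c_*)/(\bar c-c_*)<1$. Thus $p(c_j)\le p_*(1+C\vartheta^{j-l_0})$ for $j\ge l_0$. At least $L-l-l_0$ of these factors occur in $\Gamma_l$, and the others lie in $[0,1]$. Hence
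$$\Gamma_l\le Cp_*^{L-l-l_0}\le Cp_*^{L-l}r^{-\beta}.$$

**Lower bound in (5).** By monotonicity we may take $c_1=0$. For $j\ge2$, we then have $g(0)\le c_j\le c_*$ and $c_*-c_j\le g'(c_*)^{j-1}$. The ratios $p(c_j)/p_*$ are bounded away from zero and tend to one geometrically. Since $p_0\ge1/2$, we get $\Gamma_l\ge p_*^{L-l}/C$.

**Proof of (6).** We have $1/\pi\le\Sigma_2\le1$. The upper bound follows from (5) and $K\le1$. If $r\le\tau$, then $1-c_j\le\chi^{j-L}/4$, and (9) gives $\Gamma_2\ge\prod_{i\ge0}(1-\frac12\chi^{-i/2})>0$. ∎

## B Derivation of the error bound for the kernel iteration

Assume the setting of Theorem 1. By (6) and (8), $\tau\asymp n^{-1/(2s+d)}$ and $Z\asymp\tau^d$. Put $\bar K=K/(Z\max\rho)$, and define
$$\bar F_0=0,\qquad \bar F_{t+1}=\bar F_t-\frac1n\sum_a\bar K(\cdot,x_a)\big(\bar F_t(x_a)-y_a\big).$$
We bound the error of this iteration here. Appendix C compares it with the network.

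### B.1 The kernel is an approximate identity

Write $H^\sigma$ for the Sobolev spaces of $M$, and let
$$SG(x)=Z^{-1}\int_MK(x,x')G(x')\,d\mathrm{vol}(x').$$

**Lemma 3.** *If $0<\alpha\le2$, $\alpha<\beta-d$ and $\sigma\ge0$, then $\|S-I\|_{H^{\sigma+\alpha}\to H^\sigma}\le C\tau^\alpha$, with $C$ independent of $L$.*

*Proof.* The function $x'\mapsto|x-x'|^2$ on $M$ has a nondegenerate minimum at $x$. The Morse lemma with parameters and compactness give a radius $r_0\in(0,1)$, a finite smooth partition of unity $(\zeta_i)$, and smooth maps $\Phi_i(x,u)$ with the following property. For $x$ near the support of $\zeta_i$, the map $\Phi_i(x,\cdot)$ parametrizes $M\cap\{|x'-x|<2r_0\}$ by the ball $|u|<2r_0$ in $\mathbb R^d$, and
$$|\Phi_i(x,u)-x|=|u|.$$
Its Jacobian $\mathcal J_i(x,u)$ therefore equals $1$ at $u=0$. After shrinking $r_0$, the maps $\Phi_i(\cdot,u)$ are diffeomorphisms onto their images, with uniform bounds on their derivatives and those of their inverses.

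Define
$$U_uG(x)=\sum_i\zeta_i(x)\,\mathcal J_i(x,u)\,G(\Phi_i(x,u)),$$
so that $U_0=I$. For integer $\sigma$ and $|u|\le r_0$, the chain rule and Taylor's formula in $u$ give
$$\|U_u\|_{H^\sigma\to H^\sigma}\le C,\qquad\|U_u+U_{-u}-2I\|_{H^{\sigma+2}\to H^\sigma}\le C|u|^2.$$
By interpolation, $\|U_u+U_{-u}-2I\|_{H^{\sigma+\alpha}\to H^\sigma}\le C|u|^\alpha$ for every real $\sigma\ge0$.

Let $0\le\omega(r)\le1$ be smooth, equal to $1$ for $r\le r_0/2$ and to $0$ for $r\ge r_0$. The part of $S$ with kernel $\omega K/Z$ is
$$Z^{-1}\int\omega(|u|)K(|u|)\,\frac{U_u+U_{-u}}2\,du.$$
By (6), integrating over $|u|\le2$,
$$Z^{-1}\int|u|^\alpha K\,du\le C\tau^\alpha,\qquad Z^{-1}\int(1-\omega)K\,du\le C\tau^{\beta-d}.$$
So this part differs from $I$ by at most $C\tau^\alpha$ in the required norm.

For the remaining part, recall that $K$ is a power series in $c_1$ with nonnegative coefficients. On the complex disc $|c_1|\le1-r_0^2/64$, its modulus is at most $K(r_0/4)\le C\tau^\beta$. On the support of $1-\omega$ we have $0\le c_1\le1-r_0^2/16$. By Cauchy's estimates, each derivative of $(1-\omega)K/Z$ on $M\times M$ is $O(\tau^{\beta-d})$. This part therefore maps $L^2$ to $H^\sigma$ with norm $O(\tau^{\beta-d})$. ∎

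### B.2 The bias

The integral operator of $\bar K$ on $L^2(\nu)$ is $AG=S(\rho G)/\max\rho$. It is positive semidefinite. By Lemma 3 and Sobolev embedding, $S1\to1$ uniformly. For large $n$, therefore,
$$\sup_x\int\bar K(x,x')\,d\nu(x')\le\tfrac32.\tag{10}$$
Schur's test gives $\|A\|\le3/2$, and hence $\|I-A\|\le1$.

Choose $\alpha$ as in Lemma 3 and an integer $i$ with $i\alpha>s$. In part (a), the hypothesis on $T$ lets us do this with $i=T$. Write
$$I-A=Y-E,\qquad YG=\Big(1-\frac\rho{\max\rho}\Big)G,\qquad EG=\frac{(S-I)(\rho G)}{\max\rho}.$$
Let $e_j(t)=\|(I-A)^t\|_{H^{j\alpha}\to L^2(\nu)}$. We claim that
$$e_i(T)\le C\tau^{i\alpha}.\tag{11}$$

If $\rho$ is constant, then $Y=0$, and (11) follows by applying Lemma 3 $i$ times.

In general, fix $\vartheta$ with $\max(1-\rho/\max\rho)<\vartheta<1$. The product rule gives $\|Y^t\|_{H^\sigma\to H^\sigma}\le C_\sigma\vartheta^t$. The identity
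$$(I-A)^T=Y^T-\sum_{t<T}(I-A)^{T-1-t}EY^t$$
then yields
$$e_{j+1}(T)\le C\vartheta^T+C\tau^\alpha\sum_{t<T}\vartheta^t\,e_j(T-1-t).$$
Starting from $e_0\le C$, induction gives $e_j(T)\le C_j\big((T+1)^j\vartheta^T+\tau^{j\alpha}\big)$ for all $T$. This proves (11) for $T=\lceil C_1\log n\rceil$ with $C_1$ large.

Summing (7) over dyadic frequency bands gives $\|F^*-\Pi_{1/\tau}F^*\|_{H^{i\alpha}}\le C\tau^{s-i\alpha}$. Also $\|\Pi_{1/\tau}F^*\|\le B\tau^s$. Apply (11) to the first piece and $\|I-A\|\le1$ to the second. We obtain
$$\|(I-A)^TF^*\|\le C\tau^s.\tag{12}$$

### B.3 The sampling error

Let $\mathcal E_0$ be the event that $\widehat K=(\bar K(x_a,x_b)/n)_{a,b}$ has norm at most $2$. Its entries lie in $[0,C/(n\tau^d)]$. Given $x_a$, the off-diagonal entries of row $a$ are independent, with total mean at most $3/2$ by (10). Bernstein's inequality for the row sums gives
$$\mathbb P(\mathcal E_0^c)\le n\,e^{-n\tau^d/C}\le1/n.$$

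Let $\mathcal H$ be the reproducing kernel Hilbert space of $\bar K$, and put $\widehat AG=\frac1n\sum_aG(x_a)\bar K(\cdot,x_a)$. This positive operator on $\mathcal H$ has the same nonzero eigenvalues as $\widehat K$. So $I-\widehat A$ is a contraction on $\mathcal E_0$.

The population iterates $\tilde F_t=F^*-(I-A)^tF^*$ lie in $\mathcal H$, and
$$\bar F_{t+1}-\tilde F_{t+1}=(I-\widehat A)(\bar F_t-\tilde F_t)-(X_t-\mathbb EX_t),\qquad X_t=\frac1n\sum_a\bar K(\cdot,x_a)\big(\tilde F_t(x_a)-y_a\big).$$
The summands of $X_t$ are independent. Moreover $\bar K(x,x)\le C\tau^{-d}$ and $\mathbb E(\tilde F_t(x)-y)^2\le2B^2$. Hence $\mathbb E\|X_t-\mathbb EX_t\|_{\mathcal H}^2\le C/(n\tau^d)$. Sum over $t$, and use $\|G\|^2\le\|A\|\,\|G\|_{\mathcal H}^2$ and (12). This gives
$$\mathbb E\big[1_{\mathcal E_0}\|\bar F_T-F^*\|^2\big]\le C\Big(\tau^{2s}+\frac{T^2}{n\tau^d}\Big)\le CT^2n^{-2s/(2s+d)}.\tag{13}$$

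## C Derivation of the error bound at finite width

Write $X\preceq Y$ if $X\le n^CY$, with $C$ independent of $n$, $N$ and $C_0$. Since $L=O(\log n)$, we have $C^L\preceq1$. We assume $N\ge n^{C_0}$ and choose $C_0$ last. Let $w$ be the vector of all parameters and $w_0$ its initial value. Gradients in $w$ are defined by backpropagation.

### C.1 Gradients near the initialization

**Lemma 4.** *Fix $x,x'\in M$. With probability at least $1-\exp(-N^{1/9})$,*
$$\Big|\frac2N\big\langle\nabla F(x;w_0),\nabla F(x';w_0)\big\rangle-K(x,x')\Big|\le CLn^{-4}+n^CN^{-1/8},\tag{14}$$
*and, for all $w$ with $|w-w_0|\le N^{-2/5}$,*
$$\sup_M|F(\cdot\,;w)|\preceq\sqrt N,\qquad|\nabla F(x;w)|\preceq\sqrt N,\qquad|\nabla F(x;w)-\nabla F(x;w_0)|\preceq N^{7/16}.\tag{15}$$

*Proof.* We intersect $O(L^2N)$ events, each failing with probability at most $C\exp(-N^{1/8}/C)$. The first are the Gaussian norm bounds $\|V^l\|\le3$ for $l\ge2$ and $\|V^1\|+|v|\le C\sqrt N$. They imply the first two bounds in (15).

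*Forward pass.* Let $\psi=\sqrt2\phi$ for the plain scheme and $\psi=|\cdot|$ for the paired one. Put
$$z^1=V^1x+v,\qquad z^l=\sqrt\chi\,V^l\psi(z^{l-1}).$$
At initialization, $h^l$ is a multiple of $z^l$, or of $(z^l,-z^l)$ in the paired scheme. The factor is $1$ for $l=1$ and $n^{-2}\chi^{-(l-1)/2}$ for $l\ge2$.

Given the earlier layers, the pairs $(z_i^l(x),z_i^l(x'))$ are independent centered Gaussians with a common covariance $\hat q_l$. Writing a bar for the average over $i$,
$$\hat q_{l+1}(x,x')=\chi\Big[\,\overline{\psi(z^l(x))\psi(z^l(x'))}-\kappa\,\overline{\psi(z^l(x))}\ \ \overline{\psi(z^l(x'))}\,\Big].$$
If $\hat q_l$ has variances $q,q'$ and correlation $c$, the three averages have means $\sqrt{qq'}f(c)$, $\sqrt{\mu q}$ and $\sqrt{\mu q'}$. For $q,q'\in[1/2,2]$ these means are Lipschitz in $\hat q_l$, because $|f'|\le1$. By Bernstein's inequality, each average is within $N^{-1/4}$ of its mean. By induction, $\hat q_l$ is within $C^lN^{-1/4}$ of the matrix with unit diagonal and off-diagonal entry $c_l$.

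In particular, $|z^l|^2\le CN$ for $l\le L$, and
$$\frac2N\big\langle\phi(h^1(x)),\phi(h^1(x'))\big\rangle=\Sigma_2+O(N^{-1/4}).$$
Hoeffding's inequality gives two more facts for $l\le L$. First, at most $CN^{3/4}$ coordinates satisfy $|z_i^l(x)|\le N^{-1/4}$. Second, since $\arccos$ is $\frac12$-Hölder, the frequency of each sign pair of $(z_i^l(x),z_i^l(x'))$ is within $n^CN^{-1/8}$ of its Gaussian probability at correlation $c_l$.

*Backward pass.* Let $\delta^l=\partial F/\partial h^l$ and $D^j=\operatorname{diag}\psi'(z^j)$. For $2\le l\le L$, at initialization,
$$(\delta^l)^T=V^{L+1}(D^LV^L)\cdots(D^{l+1}V^{l+1})E^l.$$
Here $E^l=\sqrt2\operatorname{diag}1_{\{z^l>0\}}$ for the plain scheme, and $E^l=(\operatorname{diag}1_{\{z^l>0\}},\ \operatorname{diag}1_{\{z^l<0\}})$ for the paired one. Define
$$Q_l=E^l(x)E^l(x')^T,\qquad Q_j=D^j(x)\,V^jQ_{j-1}(V^j)^T\,D^j(x')\quad(l<j\le L).$$
Then $\|Q_j\|\preceq1$, and $Q_{j-1}$ is independent of $V^j$. By the Hanson–Wright inequality, every diagonal entry of $V^jQ_{j-1}(V^j)^T$ equals
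$$\frac{\operatorname{tr}Q_{j-1}}{N'}+O\big(N^{-1/4}\|Q_{j-1}\|\big).$$
The rank-one term in the covariance contributes only $O(\|Q_{j-1}\|/N)$. The estimate holds for all diagonal entries at once, so the dependence between $D^j$ and $V^j$ does not matter. Using the sign frequencies,
$$\frac{\operatorname{tr}Q_l}{N'}=p_0(c_l)+O(n^CN^{-1/8}),\qquad\frac{\operatorname{tr}Q_j}{N'}=p(c_j)\frac{\operatorname{tr}Q_{j-1}}{N'}+O(n^CN^{-1/8}).$$
These errors add, since $|p|\le1$. Applying Hanson–Wright once more, to $V^{L+1}Q_L(V^{L+1})^T$, gives
$$\langle\delta^l(x),\delta^l(x')\rangle=\Gamma_l+O(n^CN^{-1/8}).$$
The same argument with equal inputs gives $|\delta^l|^2\le2$ at both $x$ and $x'$.

The gradient in $W^l$ is $\delta^l\phi(h^{l-1})^T$. So $W^2$ contributes $K+O(n^CN^{-1/8})$ to the normalized inner product in (14). Each later weight matrix contributes $O(n^{-4})$, because its input carries the factor $n^{-2}$. The biases and $W^1$ contribute $O(n^C/N)$. This proves (14).

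*Perturbation.* A subscript $0$ denotes a value at $w_0$. Each entry of $(W_0^{l+1})^T\delta_0^{l+1}$ has the form $V^{L+1}u$, where $u$ is independent of $V^{L+1}$ and $|u|\preceq1$. By the Gaussian tail bound, all these entries have size $\preceq N^{-7/16}$.

Let $|w-w_0|\le N^{-2/5}$. Induction over the layers gives $|h^l-h_0^l|\preceq N^{1/10}$. A node can change sign only if its coordinate of $z^l$ has size at most $N^{-1/4}$, or if its pre-activation moves by at least $n^{-C}N^{-1/4}$. The number of such nodes is $\preceq N^{3/4}+N^{1/5+1/2}\preceq N^{3/4}$.

The recursion $\delta^l=\operatorname{diag}(\phi'(h^l))(W^{l+1})^T\delta^{l+1}$ now gives
$$|\delta^l-\delta_0^l|\le C|\delta^{l+1}-\delta_0^{l+1}|+n^C\big(N^{-2/5}+N^{3/8-7/16}\big).$$
Hence $|\delta^l-\delta_0^l|\preceq N^{-1/16}$. Together with the bound on $h^l-h^l_0$, this proves the last part of (15). ∎

### C.2 Proof of Theorem 1

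Write $\|G\|_n^2=\frac1n\sum_aG(x_a)^2$. A symmetric random variable $z$ satisfies $\mathbb E\psi(z)^2=\mathbb Ez^2$. Since $\kappa\ge0$, induction over the layers gives $\mathbb EF_0(x)^2\le n^{-4}$.

Let $\mathcal E$ be the event on which $\mathcal E_0$ holds, $\|y\|_n\le\sqrt n$, $\|F_0\|_n\le n^{-3/2}$, and Lemma 4 holds for all pairs of training inputs. By Markov's inequality and a union bound, $\mathbb P(\mathcal E)\ge1-C/n$. Call $x$ *good* if Lemma 4 holds for every pair $(x,x_a)$.

The function $w\mapsto F(x;w)$ is locally Lipschitz, and backpropagation gives its gradient almost everywhere. For good $x$, (15) therefore shows that $F(x;w)-\langle\nabla F(x;w_0),w\rangle$ has Lipschitz constant $\preceq N^{7/16}$ on the ball $|w-w_0|\le N^{-2/5}$.

Work on $\mathcal E$. Since $\eta\preceq1/N$, a gradient step from a point of this ball has length $\preceq N^{-1/2}\|F_t-y\|_n$. If the step stays in the ball, then (14) and (15) give, for good $x$,
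$$F_{t+1}(x)=F_t(x)-\frac1n\sum_a\bar K(x,x_a)\big(F_t(x_a)-y_a\big)+\varepsilon_t(x),\tag{16}$$
where
$$|\varepsilon_t(x)|\le\big(CLn^{-4}\tau^{-d}+n^CN^{-1/16}\big)\|F_t-y\|_n\le n^{-3}\|F_t-y\|_n.$$
The last step uses $L\tau^{-d}=o(n)$ and a large $C_0$.

The matrix $I-\widehat K$ is a contraction, so $\|\bar F_t-y\|_n\le\sqrt n$. Induction on $t\le T$ now gives
$$\|F_t-\bar F_t\|_n\le n^{-3/2}+2tn^{-5/2},\qquad\|F_t-y\|_n\le2\sqrt n,\qquad|w_t-w_0|\le t\,n^CN^{-1/2}.$$
For large $C_0$, the last bound keeps every iterate in the ball, which closes the induction. Summing (16), we find that every good $x$ satisfies
$$|F_T(x)-\bar F_T(x)|\le|F_0(x)|+CT\tau^{-d}n^{-3/2}\le|F_0(x)|+n^{-1/2}.$$

At any other $x$, we still have $|F_T(x)-\bar F_T(x)|\preceq\sqrt N$ on $\mathcal E$. A fixed $x$ fails to be good with probability at most $n\exp(-N^{1/9})$. Integrating over $x$ gives
$$\mathbb E\big[1_{\mathcal E}\|F_T-\bar F_T\|^2\big]\le C/n.$$
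Combined with (13), this proves both parts of Theorem 1. ∎

## D Derivation of the lower bounds

### D.1 Eigenvalues

Let $\lambda_j\ge0$ be the eigenvalue of $\Theta$ on spherical harmonics of degree $j$, and let $d_j\asymp j^{d-1}$ be their dimension. The kernel $t^m$ has eigenvalue [26]
$$\frac{\Gamma(\frac{d+1}2)\,m!}{2^m\,(\frac{m-j}2)!\ \Gamma(\frac{m+j+d+1}2)}$$
when $m-j$ is even and nonnegative, and zero otherwise. Here $\Gamma$ is the gamma function. This quantity does not increase when $j$ is replaced by $j+2$. By Proposition 1, $\lambda_{j+2}\le\lambda_j$, and hence
$$j^d\lambda_j\le C\sum_{j/2\le i\le j}d_i\lambda_i\qquad(j\ge1).\tag{17}$$

Next we bound $\hat\lambda$ from below. The matrix $((1+x_a\cdot x_b)/n)_{a,b}$ is positive semidefinite with trace $2$. The kernel $(1+t)\Theta(t)$ is positive semidefinite, and remains so after its spherical mean is subtracted. Splitting $\Theta$ into even and odd parts, we get
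$$2\hat\lambda\ge\frac1{n^2}\sum_{a,b}(1+x_a\cdot x_b)\,\Theta(x_a\cdot x_b)\ge\mathbb E\big[\Theta_{\rm even}(t)+t\,\Theta_{\rm odd}(t)\big],$$
where $t$ is the inner product of two independent uniform points. The last integrand is nonnegative everywhere, and at least $\Theta(t)/2$ for $t\ge1/2$. Therefore
$$\hat\lambda\ge C^{-1}\theta^d\,\Theta(\cos\theta)\qquad(0<\theta\le\pi/3).\tag{18}$$

Let $\mathbb E_j$ denote averaging over $x'$ under the heat kernel from $x$ at time $j^{-2}$, and let $\theta$ be the angle between $x$ and $x'$. Then
$$\mathbb E_j\Theta=\sum_id_i\lambda_i\exp\big(-i(i+d-1)/j^2\big).$$
For $j/2\le i\le j$, the exponential lies between $\exp(-d)$ and $\exp(-1/4)$.

*Case (a).* Since $\mathbb E_j(1-\cos\theta)\le d/j^2$, we have $\mathbb E_j\theta\le C/j$. By (17) and Proposition 1,
$$j^d\lambda_j\le C\big(\Theta(1)-\mathbb E_j\Theta\big)\le C\Lambda\,\Theta(1)/j.$$
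Taking the angle $1/(6\Lambda)$ in (18) gives $\hat\lambda\ge\Theta(1)\Lambda^{-d}/C$. Thus
$$\lambda_j/\hat\lambda\le C(\Lambda/j)^{d+1}.$$

*Case (b).* At $t=1/2$, every $\Sigma_l$ is at least $1/\pi$. Applying (5) term by term gives $|\Theta|\le C\,\Theta(1/2)\,r^{-\beta}$. The heat kernel has density at most $Cj^d$, and $\beta<d$. Splitting the integral at $r=1/j$ therefore gives $\mathbb E_jr^{-\beta}\le Cj^\beta$. By (17),
$$j^d\lambda_j\le C\,\mathbb E_j\Theta\le C\,\Theta(1/2)\,j^\beta.$$
Taking the angle $\pi/3$ in (18) gives
$$\lambda_j/\hat\lambda\le Cj^{-(d-\beta)}.$$

In both cases, a large enough constant in the definition of $J$ ensures that
$$4T^e\lambda_j/\hat\lambda\le\tfrac14\qquad\text{whenever }j(j+d-1)\ge J^2.\tag{19}$$

### D.2 Proof of Theorem 2

On $[0,\hat\lambda]$ we have $|R'|\le2T^e/\hat\lambda$. For gradient descent this follows by differentiating the product $\prod_i(1-\eta_i\lambda)$. For a general stable method it is Markov's inequality for polynomials. Hence $|q|\le2T^e/\hat\lambda$ and $|\lambda q|\le2$.

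Let $\mathcal LU$ be the output of the method for the labels $U(x_a)$ and $F_0=0$. In the reproducing kernel space of $\Theta$, its squared norm is at most
$$\max_{[0,\hat\lambda]}\lambda q(\lambda)^2\ \|U\|_n^2\le\frac{4T^e}{\hat\lambda}\|U\|_n^2.$$
Let $P_j$ project onto degree $j$. For the degrees in (19), it follows that
$$\|P_j\mathcal LU\|\le\tfrac12\|U\|_n.$$

By Schur orthogonality, $P_iF^*(x)$ and $P_jF^*(x')$ are orthogonal as random variables when $i\ne j$. By invariance, $\mathbb E\|P_jF^*\|_n^2=\|P_jG\|^2$. Therefore, for the same degrees,
$$\mathbb E\langle\mathcal LF^*,P_jF^*\rangle=\mathbb E\langle\mathcal LP_jF^*,P_jF^*\rangle\le\tfrac12\|P_jG\|^2.$$
The noise and $F_0$ are centered, so $\mathbb E[F_T\mid F^*]=\mathcal LF^*$. Summing over these degrees gives
$$\mathbb E\langle F^*-F_T,\ \Pi_JF^*\rangle\ge\tfrac12\|\Pi_JG\|^2.$$
Since $\|\Pi_JF^*\|=\|\Pi_JG\|$, the Cauchy–Schwarz inequality completes the proof. ∎
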